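\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\tT}{\widetilde T}
\newcommand{\wh}{\widehat}

\begin{document}
\title[Dependent censoring and measurement error]{Root-$n$ estimation in the normal transformation model with dependent censoring and measurement error in covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the model in which the survival and censoring times, after unspecified increasing transformations, follow linear regressions with bivariate normal errors of unknown correlation. The covariates are measured with error and instrumental variables are available. We show that the two subdensities of the follow-up time satisfy a differential identity that is linear in the covariates. Under a rank condition on the instruments and smoothness of the transformations on some time interval, the identity gives explicit root-$n$ asymptotically normal estimators of nonzero coefficient vectors. The measurement error need only have conditional mean zero, the surrogate need only have finite variance, and no distribution is specified for the error or the covariates. When the two times share a transformation, as in Deresa and Van Keilegom (2021), the rank condition holds for continuous instruments of arbitrarily small range with an independent first-stage error, provided the mismeasured covariates have different coefficients in the two regressions. The correlation is then root-$n$ estimable if the error variance is constant and fourth moments are finite. Without constant variance its information is zero when the coefficient vectors are linearly independent, all covariates are continuous and mismeasured, and the first stage is unrestricted. In that setting, under regularity conditions, we determine exactly the pairs of transformations for which each parameter is root-$n$ estimable.
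\end{abstract}
\maketitle

\section{Introduction}

The linear transformation model expresses an unknown increasing function of a survival time as a linear predictor plus an error of known distribution. Its standard analysis (Chen et al., 2002) assumes that the covariates are recorded accurately and that censoring is independent of survival given the covariates. Both assumptions can fail in one study. In an HIV trial, for example, the CD4 count is noisy, and patients whose health is deteriorating may be the ones who withdraw.

Each difficulty has its own literature. For mismeasured covariates, Song and Wang (2014) used instruments in the Cox model, and Huang and Wang (2018) allowed the error to depend on the true covariate. Sinha and Ma (2014, 2016) treated transformation and proportional odds models with replicate measurements. These methods assume independent censoring. Instruments for nonlinear regression with an observed response were studied by Hausman et al.\ (1991), Schennach (2007) and Wang and Hsiao (2011).

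Under dependent censoring the survival distribution is not identified without further structure (Tsiatis, 1975). Normality can supply that structure (N\'adas, 1971; Basu and Ghosh, 1978), and so can covariates (Heckman and Honor\'e, 1989). Deresa and Van Keilegom (2021) proved identifiability and developed estimators when both times, after one unspecified transformation, follow linear models with standard bivariate normal errors. Other margins and copulas were considered by Czado and Van Keilegom (2023), Deresa and Van Keilegom (2024), Yu and Zhang (2024) and Tedesco (2026). Crommen et al.\ (2024) used an instrument to remove confounding in a parametric normal model. In these papers the covariates are observed exactly.

Sudheesh et al.\ (2022) proposed an instrumental variable method for transformation models under independent censoring. They closed by asking for such a method in the model of Deresa and Van Keilegom (2021). We know of no earlier solution, and their device of replacing the covariate by its first-stage fitted value does not give one (Remark \ref{rem:plug}). The difficulty is that an unobserved covariate moves both times. It therefore produces dependence of its own, which must be separated from the dependence in the model.

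We answer the question by finding an identity that is linear in the true covariate. Gaussian integration by parts (Stein, 1981), applied to either subdensity of the follow-up time, leaves a boundary term of the kind familiar from truncated normal moments (Tallis, 1961). The two boundary terms are proportional, so they can be cancelled. An unbiased surrogate may then replace the covariate exactly, and no deconvolution is needed. Under smoothness and moment conditions we obtain three results.
\begin{enumerate}[(1)]
\item With a common transformation and a rank condition, the regression coefficients and the transformation are estimated at rate $n^{-1/2}$ from any fixed time interval. The measurement error may be skewed, heteroscedastic and dependent on the outcome, as long as its conditional mean is zero. The correlation is estimated at the same rate if the error variance is constant (Theorem \ref{th:common}). The rank condition holds in the first-stage model of Sudheesh et al.\ (2022) with continuous instruments, and also for a second measurement. It suffices that the mismeasured covariates have different coefficients in the two regressions (Lemma \ref{lem:rank}).
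\item With two unrelated transformations and a stronger rank condition, nonzero coefficient vectors remain root-$n$ estimable. If the slopes of the transformations differ on the interval, so is the correlation, and constant variance is no longer needed (Theorem \ref{th:general}).
\item For linearly independent coefficient vectors, the identity generates every unbiased estimating function that is affine in the covariate (Lemma \ref{lem:all}). When all covariates are continuous and mismeasured, the first stage is unrestricted and only the error mean is known, this shows that the exceptional transformations in (2) have zero information (Theorem \ref{th:zero}). In particular, the correlation in the model of Deresa and Van Keilegom (2021) then has no locally uniform root-$n$ estimator, although the regression coefficients do.
\end{enumerate}

Section 2 derives the identity and the estimators. Section 3 states their large sample properties and the converse. Section 4 describes the computation and Section 5 lists what remains open. The proofs are in the Appendix.

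\section{Estimation of regression parameters}

Let $T$ be the survival time, $C$ the censoring time, $X\in\R^p$ the true covariate, $Z$ its surrogate and $W$ a vector of instruments. We assume that
\begin{equation}\label{model}
l_1(T)=-X^T\beta_1+e_1,\qquad l_2(C)=-X^T\beta_2+e_2,
\end{equation}
\begin{equation}\label{error}
Z=X+v,\qquad E(v\mid T,C,X,W)=0 .
\end{equation}
Here $(e_1,e_2)$ is independent of $(X,W)$ and is standard bivariate normal with correlation $\rho\in(-1,1)$ and density $\phi_\rho$. Each $l_j$ maps $(0,\infty)$ onto $\R$ and has a continuous positive derivative. Error-free covariates have a zero component in $v$ and are included in $W$. We call this the \emph{general model}. The \emph{common model} adds that $l_1-l_2$ is constant. It is the model of Deresa and Van Keilegom (2021), with the intercepts absorbed in $l_1$ and $l_2$.

We observe $n$ independent copies of $O=(\tT,\Delta,Z,W)$, where $\tT=\min(T,C)$, and $\Delta=1$ if $T\le C$ and $\Delta=2$ otherwise. Put $N_j(t)=1(\tT\le t,\Delta=j)$. The estimators use only events in a neighbourhood of a compact interval $I\subset(0,\infty)$ of positive length, so the study may end at any time after $I$. Throughout, $j\in\{1,2\}$ and $k=3-j$.

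\begin{remark}\label{rem:plug}
Sudheesh et al.\ (2022) take $X=Q^TW+\varepsilon$ with $\varepsilon$ independent of $W$. Suppose that $\varepsilon\sim N(0,\Sigma_\varepsilon)$ and put $\sigma_j^2=1+\beta_j^T\Sigma_\varepsilon\beta_j$. Then \eqref{model} also holds with covariate $Q^TW$, transformations $l_j/\sigma_j$, coefficients $\beta_j/\sigma_j$ and correlation $(\rho+\beta_1^T\Sigma_\varepsilon\beta_2)/(\sigma_1\sigma_2)$. Substitution of fitted values therefore targets the wrong parameters. This is so even if $\rho=0$ and $\beta_2=0$, and we do not rely on the consistency statement of that paper.
\end{remark}

We first derive the identity. Write $\bar\Phi=1-\Phi$ and
\[
u_j=l_j(t)+x^T\beta_j,\qquad r_j=\frac{u_k-\rho u_j}{\sqrt{1-\rho^2}},\qquad K_j=\phi(u_j)\bar\Phi(r_j).
\]
Given $X=x$, the subdensity of $\tT$ on $\{\Delta=j\}$ is $f_j(t,x)=l_j'(t)K_j$. Since $\phi_\rho(u_1,u_2)=\phi(u_j)\phi(r_j)/\sqrt{1-\rho^2}$, we have
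\[
\partial K_j/\partial u_j=-u_jK_j+\rho\phi_\rho,\qquad \partial K_j/\partial u_k=-\phi_\rho .
\]
Where the $l_j$ are twice differentiable, define
\[
a_j=l_j'-\rho l_k',\qquad b_j=l_j'\beta_j,\qquad c_j=l_jl_j'-l_j''/l_j' .
\]
The chain rule gives
\begin{equation}\label{identity}
G_j(t,x):=\frac{\partial f_j}{\partial t}+(c_j+b_j^Tx)f_j=-l_j'\,a_k\,\phi_\rho(u_1,u_2).
\end{equation}
Thus $G_1$ and $G_2$ are proportional, with a factor that does not depend on $x$.

Choose a bounded function $H(W)\in\R^d$ whose first component is $1$. Let $g_j(t)=E\{H(W)f_j(t,X)\}$ and $M_j(t)=E\{H(W)X^Tf_j(t,X)\}$. By \eqref{error}, both are determined by the observed data:
\[
E\{H(W)\,dN_j(t)\}=g_j(t)\,dt,\qquad E\{H(W)Z^T\,dN_j(t)\}=M_j(t)\,dt .
\]
Also $E\{H(W)G_j\}=g_j'+c_jg_j+M_jb_j$. In the common model $G_1=G_2$, and hence
\begin{equation}\label{regC}
g_1'-g_2'+c_1g_1+M_1b_1-c_2g_2-M_2b_2=0 .
\end{equation}
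If $A_0(t)=(g_1,M_1,g_2,M_2)$ has full column rank $2p+2$, this linear system determines $(c_1,b_1,c_2,b_2)$ at $t$. In the general model, wherever $a_j\ne0$,
\begin{equation}\label{regS}
g_j'+c_jg_j+M_jb_j-\omega_j(g_k'+c_kg_k+M_kb_k)=0,\qquad \omega_j=\frac{l_j'a_k}{l_k'a_j}.
\end{equation}
If $A_j(t)=(g_j,M_j,g_k',g_k,M_k)$ has full column rank $2p+3$, this determines $(c_j,b_j,\omega_j)$. Full rank of $A_j$ implies $a_j\neq0$, because $a_j=0$ gives $g_k'+c_kg_k+M_kb_k=0$. The rank conditions concern only the distribution of the observed data.

Next we recover the coefficients. In the general model let $(\theta,b)=(\beta_j,b_j)$. In the common model let $\theta=(\beta_1^T,\beta_2^T)^T$ and $b=(b_1^T,b_2^T)^T$. In both cases write $(l,c)=(l_j,c_j)$, so that $b=l'\theta$. If $\theta\ne0$, then
\[
l'=\frac{|b|}{|\theta|},\qquad \frac{l}{|\theta|}=\frac{c}{|b|}-\Big(\frac1{|b|}\Big)' .
\]
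Fix a $C^\infty$ probability density $\pi$ with compact support in the interior of $I$. Multiplying the second equation by $-\pi'$ and integrating by parts gives $\int\pi l'/|\theta|=-\int(\pi'c+\pi'')/|b|$. Since $\int\pi|b|=|\theta|\int\pi l'$, we obtain
\begin{equation}\label{beta}
\theta=\Big\{-\int\pi|b|\cdot\int\frac{\pi'c+\pi''}{|b|}\Big\}^{-1/2}\int\pi b .
\end{equation}
The expression in braces equals $(\int\pi l')^2$. In the common model we use \eqref{beta} with $j=1$.

We now turn to the correlation. In the general model, the definition of $\omega_1$ gives
\begin{equation}\label{rhoS}
\rho=\frac{\int\pi(1-\omega_1)l_1'l_2'}{\int\pi(l_1'^2-\omega_1l_2'^2)},\qquad l_j'=\frac{|b_j|}{|\beta_j|}.
\end{equation}
Because $l_1'^2-\omega_1l_2'^2=l_1'(l_1'^2-l_2'^2)/a_1$, the denominator is nonzero if $a_1\ne0$ and $l_1'\ne l_2'$ on $I$. In the common model it vanishes. There we use the further assumption, which holds for independent measurement errors, that
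\begin{equation}\label{homo}
E(vv^T\mid T,C,X,W)=\Sigma_v\quad\text{for an unknown constant matrix }\Sigma_v .
\end{equation}
For $z\in\R^p$ define $\Omega_j(t)[z]$ by $E\{H(W)(z^TZ)Z^TdN_j(t)\}=\Omega_j(t)[z]\,dt$. Under \eqref{homo},
\[
\Lambda_j:=M_j'+c_jM_j+\Omega_j[b_j]=E\{H(W)X^TG_j\}+g_j(\Sigma_vb_j)^T .
\]
As $G_1=G_2$, we have $\Lambda_1-\Lambda_2=g_1(\Sigma_vb_1)^T-g_2(\Sigma_vb_2)^T$. Let $g^+$ be the first row of the Moore--Penrose inverse of $(g_1,g_2)$. When $A_0$ has full rank, $g^+(\Lambda_1-\Lambda_2)=(\Sigma_vb_1)^T$. Consequently
\begin{align*}
\Gamma&:=g_1'+c_1g_1+M_1b_1=E\{H(W)G_1\},\\
\Lambda&:=\Lambda_1-g_1g^+(\Lambda_1-\Lambda_2)=E\{H(W)X^TG_1\}.
\end{align*}
Put $\chi=|b|'/|b|=l''/l'$. In the common model $G_1=-(1-\rho)l'^2\phi_\rho$ and $\partial_t\log\phi_\rho=-l'(u_1+u_2)/(1+\rho)$. Therefore
\[
(1+\rho)(\partial_tG_1-2\chi G_1)=-\{c_1+c_2+2\chi+(b_1+b_2)^Tx\}G_1 .
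\]
Taking expectations gives $(1+\rho)U=U^*$, where $U=\Gamma'-2\chi\Gamma$ and $U^*=-(c_1+c_2+2\chi)\Gamma-\Lambda(b_1+b_2)$. Hence
\begin{equation}\label{rhoC}
\rho=\frac{\int\pi\,U^TU^*}{\int\pi|U|^2}-1 .
\end{equation}

The estimators are obtained by substitution. Let $V$ list the entries of $1(\Delta=j)H(W)$ and $1(\Delta=j)H(W)Z^T$ for $j=1,2$. When \eqref{rhoC} is used, it also lists those of $1(\Delta=j)H(W)\otimes ZZ^T$. Let $\eta(t)$ list the corresponding entries of $g_j$, $M_j$ and $\Omega_j$. For a kernel $\mathcal K$ and a bandwidth $h=h_n$, put
\begin{equation}\label{kernel}
\wh\eta(t)=\frac1{nh}\sum_{i=1}^nV_i\,\mathcal K\Big(\frac{t-\tT_i}{h}\Big).
\end{equation}
We replace $\eta$ by $\wh\eta$, solve \eqref{regC} or \eqref{regS} by least squares at each $t$, and insert the solutions in \eqref{beta} and in \eqref{rhoS} or \eqref{rhoC}. This defines $\wh\beta_1$, $\wh\beta_2$ and $\wh\rho$. They may be set to zero when a formula is undefined. The idea of integrating kernel estimators to regain the root-$n$ rate in a transformation model goes back to Horowitz (1996).

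Finally, let $\mathcal J\xi(t)=\int\pi(s)\int_s^t\xi(r)\,dr\,ds$, so that $\xi=\int\pi\xi+\mathcal J\xi'$. We estimate $l'$ by $\wh\ell=|\wh b|/|\wh\theta|$ and $\int\pi l$ by $\wh\mu=|\wh\theta|\int(\pi\wh c+\pi')/|\wh b|$. Since $(\log l')'=ll'-c$, we estimate the transformation in two passes:
\begin{equation}\label{lhat}
\widetilde l=\wh\mu+\mathcal J\wh\ell,\qquad
\wh l=\wh\mu+\mathcal J\exp\Big\{\int\pi\log\wh\ell+\mathcal J(\widetilde l\,\wh\ell-\wh c)\Big\}.
\end{equation}

\section{Asymptotic properties}

We use the following conditions, with $m=1$ or $m=2$. The value $m=2$ is needed only for the estimator based on \eqref{rhoC}, and $V$ contains the quadratic entries only in that case.
\begin{enumerate}[D1.]
\item $l_1$ and $l_2$ have $2m+3$ continuous derivatives on a neighbourhood of $I$.
\item $E|Z|^{2m}<\infty$.
\item $\mathcal K$ is a compactly supported $C^\infty$ kernel of order $2m+2$, $nh^{4m+2}\to\infty$ and $nh^{4m+4}\to0$.
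\end{enumerate}

We begin with three lemmas. The first verifies the rank conditions. Write $X=(X^{(1)},X^{(2)})$, where $X^{(2)}$, which may be absent, is error-free and has a nonsingular covariance matrix. Let $\beta_j^{(1)}$ be the coefficient of $X^{(1)}$. Let $H_1=1,H_2,\ldots$ be bounded functions such that, for integrable $\xi$, the equations $E\{H_i(W)\xi\}=0$ for all $i$ imply $E(\xi\mid W)=0$. Sines and cosines with a dense set of frequencies have this property. Take $H=(H_1,\ldots,H_d)^T$.

\begin{lemma}\label{lem:rank}
Assume D1, D2 and one of the following.
\begin{enumerate}[(a)]
\item $X^{(1)}=\mu(W)+\varepsilon$ with $\varepsilon$ integrable and independent of $W$, and the support of $\mu(W)$ given $X^{(2)}$ has nonempty interior almost surely.
\item $W=(X^{(1)}+v^*,X^{(2)})$ with $v^*$ independent of $X$, the characteristic function of $v^*$ is nonzero on a dense set, and the support of $X^{(1)}$ given $X^{(2)}$ has nonempty interior almost surely.
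\end{enumerate}
If $\beta_1^{(1)}\ne\beta_2^{(1)}$, then $A_0$ has full column rank on $I$ for all large $d$. If also $\beta_2^{(1)}\ne\rho\beta_1^{(1)}$, $\beta_1^{(1)}\ne\rho\beta_2^{(1)}$ and $a_j\ne0$ on $I$, the same is true of $A_j$.
\end{lemma}

Case (a) with linear $\mu$ is the first stage of Sudheesh et al.\ (2022). The second lemma is a version of standard results on kernel plug-in estimators (Goldstein and Messer, 1992; Newey, 1994). Write $\eta^{[m]}=(\eta,\eta',\ldots,\eta^{(m)})$.

\begin{lemma}\label{lem:plug}
Assume D1--D3. Let $\Psi$ be $C^\infty$ near the curve $\{(t,\eta^{[m]}(t)):t\in I\}$ and vanish for $t$ outside the support of $\pi$. Let $\Psi_\nu(t)$ be its gradient with respect to $\eta^{(\nu)}$ along the curve, and put $\alpha=\sum_{\nu=0}^m(-d/dt)^\nu\Psi_\nu$. Then
\begin{multline*}
\int\Psi(t,\wh\eta^{[m]})\,dt-\int\Psi(t,\eta^{[m]})\,dt\\
=\frac1n\sum_{i=1}^n\big[\alpha(\tT_i)^TV_i-E\{\alpha(\tT)^TV\}\big]+o_p(n^{-1/2}).
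\end{multline*}
Replacing $\eta$ by $\wh\eta$ in $\alpha$ gives a uniformly consistent estimator $\wh\alpha$.
\end{lemma}

The third lemma shows that \eqref{identity} is the only source of estimating functions that are affine in the covariate. Write $E_x$ for expectation given $X=x$.

\begin{lemma}\label{lem:all}
Let $\beta_1$ and $\beta_2$ be linearly independent. Let $\psi_0\in\R$ and $\psi_1\in\R^p$ be functions of $(\tT,\Delta)$ with $E_x(|\psi_0|+|\psi_1|)<\infty$ for every $x\in\R^p$. The following are equivalent.
\begin{enumerate}[(i)]
\item $E_x(\psi_0+\psi_1^Tx)=0$ for all $x$ in a set of positive Lebesgue measure.
\item $E_x(\psi_0+\psi_1^Tx)=0$ for all $x$.
\item There are locally absolutely continuous $B_1,B_2$ with $a_2B_1+a_1B_2\equiv0$ such that, almost surely and for all $x$,
\begin{equation}\label{form}
\psi_0+\psi_1^Tx=B_\Delta(\tT)\{l_\Delta(\tT)+x^T\beta_\Delta\}-B_\Delta'(\tT)/l_\Delta'(\tT).
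\end{equation}
\end{enumerate}
\end{lemma}

We call an estimator \emph{root-$n$ normal} if $\sqrt n$ times its error converges in distribution to a centred normal law whose covariance matrix is consistently estimated as in Step 5 of Section 4.

\begin{theorem}\label{th:common}
Assume the common model and D1--D3, and let $A_0$ have full column rank on $I$.
\begin{enumerate}[(i)]
\item $(\wh\beta_1,\wh\beta_2)$ is root-$n$ normal, and $\sup_I|\wh l_j-l_j|=O_p(n^{-1/2})$ for $j=1,2$.
\item If \eqref{homo} holds and $m=2$, then $(\wh\beta_1,\wh\beta_2,\wh\rho)$, with $\wh\rho$ from \eqref{rhoC}, is root-$n$ normal.
\end{enumerate}
\end{theorem}

By Lemma \ref{lem:rank}, the theorem covers every value of $\rho$. It includes censoring that is independent of everything else, provided $\beta_1^{(1)}\ne0$.

\begin{theorem}\label{th:general}
Assume the general model and D1--D3.
\begin{enumerate}[(i)]
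\item If $\beta_j\ne0$ and $A_j$ has full column rank on $I$, then $\wh\beta_j$ is root-$n$ normal and $\sup_I|\wh l_j-l_j|=O_p(n^{-1/2})$.
\item If these conditions hold for $j=1,2$ and $l_1'\ne l_2'$ on $I$, then $(\wh\beta_1,\wh\beta_2,\wh\rho)$, with $\wh\rho$ from \eqref{rhoS}, is root-$n$ normal.
\end{enumerate}
\end{theorem}

Theorem \ref{th:general} needs an interval on which $a_j\ne0$, and for $\rho$ it also needs $l_1'\ne l_2'$. The next theorem shows that no other method removes these requirements. It allows unlimited follow-up, and the alternatives $P_n$ are subject only to \eqref{model} and \eqref{error}. In particular they need not satisfy \eqref{homo} or either case of Lemma \ref{lem:rank}.

\begin{theorem}\label{th:zero}
Let $P_0$ satisfy \eqref{model} and \eqref{error} with linearly independent $\beta_1,\beta_2$. Suppose that under $P_0$ we have $E|Z|^2<\infty$, $X$ has a Lebesgue density given $W$, and $v$ is independent of $(X,W,e_1,e_2)$ with a positive density on $\R^p$. Let the parameter $\vartheta$ be
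\begin{enumerate}[(a)]
\item $\rho$, if $l_1-l_2$ is constant; or
\item $\rho$ or any component of $\beta_j$, if $l_j-\rho l_k$ is constant.
\end{enumerate}
For all $L>0$ and $\epsilon>0$ there are laws $P_n$ satisfying \eqref{model} and \eqref{error}, with $\vartheta(P_n)=\vartheta(P_0)+L/\sqrt n$ for large $n$, such that every estimator $\widetilde\vartheta_n$ satisfies
\[
\liminf_{n\to\infty}\ \max_{P\in\{P_0,P_n\}}P\big\{\sqrt n\,|\widetilde\vartheta_n-\vartheta(P)|\ge L/2\big\}\ge\tfrac12-\epsilon .
\]
In case (a), $P_n$ has the same $\beta_1,\beta_2,l_1,l_2$ as $P_0$.
\end{theorem}

\begin{remark}
The upper and lower bounds refer to the same notion of rate. The bounds in the proof of Lemma \ref{lem:plug} depend on the law only through $E|V|^2$ and the $C^{2m+2}$ norm of $\eta$ near $I$. The root-$n$ rate is therefore uniform over laws in the model that satisfy D1, have bounded $E|V|^2$, and have $\eta$ in a small $C^{2m+2}$ neighbourhood of the true one. Under D1 with $m=1$, the laws $P_n$ constructed for Theorem \ref{th:zero} eventually lie in such a set.
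\end{remark}

\begin{remark}
Let $P_0$ be as in Theorem \ref{th:zero}, with smooth $l_1,l_2$, and let it satisfy either case of Lemma \ref{lem:rank} with $X=X^{(1)}$. Linear independence implies all the conditions of that lemma on the coefficients. The continuous function $l_2'/l_1'$ either avoids a given finite set on some interval or is a constant belonging to that set. Hence, in the model given by \eqref{model} and \eqref{error} with unlimited follow-up, the following holds at $P_0$. The vector $\beta_j$ has a locally uniform root-$n$ estimator if and only if $l_j-\rho l_k$ is not constant. The correlation has one if and only if none of $l_1-l_2$, $l_1-\rho l_2$ and $l_2-\rho l_1$ is constant.
\end{remark}

\section{Computational algorithm}

No iteration or initial value is required, and smoothing is only over time.
\begin{enumerate}[Step 1.]
\item Choose $I$, $\pi$ and $H$. Compute \eqref{kernel} and its derivatives, for example with $h$ proportional to $n^{-1/(4m+3)}$.
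\item At each $t\in I$, solve \eqref{regC} by least squares on the columns of $\wh A_0(t)$, or \eqref{regS} on those of $\wh A_j(t)$.
\item Compute the coefficients from \eqref{beta}, and the correlation from \eqref{rhoC} or \eqref{rhoS}.
\item Compute the transformations from \eqref{lhat}.
\item The estimator in Step 3 is a smooth function of finitely many integrals of the form in Lemma \ref{lem:plug}. Let $\wh D$ be the Jacobian of that function at the estimated integrals. Let the columns of $\wh\alpha$ be the estimated functions $\alpha$ of these integrals. Estimate the asymptotic covariance by the sample covariance of $\wh D\,\wh\alpha(\tT_i)^TV_i$, $i=1,\ldots,n$.
\end{enumerate}

\section{Conclusion}

Under a rank condition, instruments allow root-$n$ inference in the normal transformation model when censoring is dependent and the covariates are mismeasured. No distribution has to be specified or deconvolved. With a common transformation, an unbiased surrogate suffices for the regression coefficients. The correlation needs more in general, and a constant error variance is enough.

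Several questions remain. The identity rests on normal model errors and does not cover proportional hazards or proportional odds margins. The rank conditions require $W$ to take at least $2p+2$ values, so a single binary instrument is not covered. The converse is proved only for linearly independent coefficient vectors and an unrestricted first stage. We have not determined whether \eqref{homo} restores the root-$n$ rate in case (b) of Theorem \ref{th:zero}. We do not claim that the estimators are efficient, and we have not studied them in finite samples, where the estimation of derivatives may be costly.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Basu, A. P. and Ghosh, J. K. (1978). Identifiability of the multinormal and other distributions under competing risks model. \emph{J. Multivariate Anal.} 8, 413--429.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.

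Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{J. Econometrics} 32, 189--218.

Chen, K., Jin, Z. and Ying, Z. (2002). Semiparametric analysis of transformation models with censored data. \emph{Biometrika} 89, 659--668.

Crommen, G., Beyhum, J. and Van Keilegom, I. (2024). An instrumental variable approach under dependent censoring. \emph{TEST} 33, 473--495.

Czado, C. and Van Keilegom, I. (2023). Dependent censoring based on parametric copulas. \emph{Biometrika} 110, 721--738.

Deresa, N. W. and Van Keilegom, I. (2021). On semiparametric modelling, estimation and inference for survival data subject to dependent censoring. \emph{Biometrika} 108, 965--979.

Deresa, N. W. and Van Keilegom, I. (2024). Copula based Cox proportional hazards models for dependent censoring. \emph{J. Amer. Statist. Assoc.} 119, 1044--1054.

Goldstein, L. and Messer, K. (1992). Optimal plug-in estimators for nonparametric functional estimation. \emph{Ann. Statist.} 20, 1306--1328.

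Hausman, J. A., Newey, W. K., Ichimura, H. and Powell, J. L. (1991). Identification and estimation of polynomial errors-in-variables models. \emph{J. Econometrics} 50, 273--295.

Heckman, J. J. and Honor\'e, B. E. (1989). The identifiability of the competing risks model. \emph{Biometrika} 76, 325--330.

Horowitz, J. L. (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. \emph{Econometrica} 64, 103--137.

Huang, Y. and Wang, C. Y. (2018). Cox regression with dependent error in covariates. \emph{Biometrics} 74, 118--126.

N\'adas, A. (1971). The distribution of the identified minimum of a normal pair determines the distribution of the pair. \emph{Technometrics} 13, 201--202.

Newey, W. K. (1994). Kernel estimation of partial means and a general variance estimator. \emph{Econometric Theory} 10, 233--253.

Schennach, S. M. (2007). Instrumental variable estimation of nonlinear errors-in-variables models. \emph{Econometrica} 75, 201--239.

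Sinha, S. and Ma, Y. (2014). Semiparametric analysis of linear transformation models with covariate measurement errors. \emph{Biometrics} 70, 21--32.

Sinha, S. and Ma, Y. (2016). Analysis of proportional odds models with censoring and errors-in-covariates. \emph{J. Amer. Statist. Assoc.} 111, 1301--1312.

Song, X. and Wang, C. Y. (2014). Proportional hazards model with covariate measurement error and instrumental variables. \emph{J. Amer. Statist. Assoc.} 109, 1636--1646.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.

Sudheesh, K. K., Mathew, D. C., Mathew, L. and Xie, M. (2022). Semiparametric transformation model with measurement error in covariates: an instrumental variable approach. arXiv:2204.12724.

Tallis, G. M. (1961). The moment generating function of the truncated multi-normal distribution. \emph{J. Roy. Statist. Soc. B} 23, 223--229.

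Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proc. Nat. Acad. Sci. USA} 72, 20--22.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Wang, L. and Hsiao, C. (2011). Method of moments estimation and identifiability of semiparametric nonlinear errors-in-variables models. \emph{J. Econometrics} 165, 30--44.

Yu, H. and Zhang, L. (2024). Copula-based semiparametric nonnormal transformed linear model for survival data with dependent censoring. arXiv:2406.02948.
\par}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

All partial derivatives of $K_j$ with respect to $(u_1,u_2)$ are bounded on $\R^2$. Under D1 and D2 we may therefore differentiate in $t$ under the expectations in Section 2, and $\eta$ is $C^{2m+2}$ near $I$.

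\medskip\noindent{\bf Proof of Lemma \ref{lem:rank}:}
Fix $t\in I$. Suppose that one linear combination of the columns of $A_0(t)$, or of $A_j(t)$, vanishes for every $d$. By \eqref{identity},
\[
E\{R(X)\mid W\}=0,\qquad R=P_1K_1+P_2K_2+\gamma\phi_\rho ,
\]
where $P_1,P_2$ are affine functions of $x$ and $\gamma$ is a constant. For $A_0$ we have $\gamma=0$. For $A_j$, the constant $\gamma$ is $-l_k'a_j$ times the coefficient of $g_k'$. In either case the combination is trivial if $P_1=P_2=0$ and $\gamma=0$, which we prove below.

This is enough for the lemma. The null spaces decrease with $d$, so the matrix then has full rank at $t$ for some $d$. Full rank persists near $t$ by continuity, and $I$ is compact.

We first show that $R(\cdot,x^{(2)})\equiv0$ for almost every $x^{(2)}$. The function $R$ is entire, and it grows at most linearly when the imaginary part of its argument is bounded. In case (b), multiply $R(X)$ by $\exp\{i\xi^T(X^{(1)}+v^*)\}$ and condition on $X^{(2)}$. This gives $E\{R(X)\exp(i\xi^TX^{(1)})\mid X^{(2)}\}=0$ for a dense set of $\xi$, and so for all $\xi$. Hence $R(X)=0$ almost surely, and analyticity gives the claim.

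In case (a), fix $x^{(2)}$ and write $x$ for $x^{(1)}$. The analytic function $ER(x+\varepsilon)$ vanishes on an open set, so
\begin{equation}\label{conv}
ER(x+\varepsilon)=0\quad\text{for all }x .
\end{equation}
Let $\mathcal U$ be the span of $\beta_1^{(1)}$ and $\beta_2^{(1)}$. In coordinates $(x_{\mathcal U},x_\perp)$ we have $R=R_0(x_{\mathcal U})+\sum_ix_{\perp,i}R_i(x_{\mathcal U})$, where each $R_i$ has the same form as $R$. The coefficient of $x_{\perp,i}$ in \eqref{conv} shows that $R_i$, $i\ge1$, satisfies \eqref{conv} on $\mathcal U$. Once these functions are known to vanish, $R_0$ satisfies it too. We may thus assume that $x\in\mathcal U$.

Every derivative of $R$ satisfies \eqref{conv}. A derivative with Gaussian decay must then be zero. Indeed, its Fourier transform is entire and vanishes near the origin, where the characteristic function of $\varepsilon$ is nonzero.

Suppose that $\dim\mathcal U=1$. Then $R''$ has Gaussian decay. To see this, note that $\phi_\rho$ has such decay and that, for each $j$, either $u_j$ is nonconstant in $x$, or $u_j$ is constant and $r_j$ is not. So $R$ is affine, and \eqref{conv} gives $R=0$.

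Suppose that $\dim\mathcal U=2$, and use $(u_1,u_2)$ as coordinates. Since $\partial K_j/\partial u_k=-\phi_\rho$, the function $\partial_1^2\partial_2^2R$ is a polynomial times $\phi_\rho$, and so it is zero. Then $\partial_2^2R$ is affine in $u_1$ and tends to zero as $u_1\to+\infty$, so it vanishes. Likewise $R$ is affine in $u_2$ and tends to zero as $u_2\to+\infty$. Hence $R=0$.

It remains to deduce that the coefficients vanish. With the Mills ratio $\mathcal M=\bar\Phi/\phi$, the equation $R=0$ reads
\[
P_1\mathcal M(r_1)+P_2\mathcal M(r_2)+\gamma/\sqrt{1-\rho^2}=0 .
\]
Choose a direction for $x^{(1)}$ that is not orthogonal to $\beta_1^{(1)}-\beta_2^{(1)}$. For $A_j$, choose it also not orthogonal to $\beta_2^{(1)}-\rho\beta_1^{(1)}$ or to $\beta_1^{(1)}-\rho\beta_2^{(1)}$. Along any line in this direction, $r_1$ and $r_2$ have slopes $\kappa_1\ne\kappa_2$, and for $A_j$ both slopes are nonzero. By symmetry let $|\kappa_1|\ge|\kappa_2|$, and move along the line so that $r_1\to-\infty$.

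Then $\mathcal M(r_1)\sim\sqrt{2\pi}\exp(r_1^2/2)$. Either $|\kappa_2|<|\kappa_1|$, or $r_2\to+\infty$ and $\mathcal M(r_2)\to0$. In both cases $\mathcal M(r_1)$ dominates any polynomial multiple of $1+\mathcal M(r_2)$, so $P_1=0$ on the line. For $A_0$ this gives $P_2=0$ at once. For $A_j$, letting $r_2\to-\infty$ gives $P_2=0$ and then $\gamma=0$. Thus $P_1(\cdot,x^{(2)})=P_2(\cdot,x^{(2)})=0$ for almost every $x^{(2)}$. As $X^{(2)}$ has a nonsingular covariance matrix, $P_1=P_2=0$. \qed

\medskip\noindent{\bf Proof of Lemma \ref{lem:plug}:}
Put $\delta=\wh\eta-\eta$, and take all norms over $I$. For $\nu\le2m+1$, the integrated variance of $\wh\eta^{(\nu)}$ is at most $E|V|^2\int(\mathcal K^{(\nu)})^2/(nh^{2\nu+1})$. Its bias is $O(h^{2m+2-\nu})$ uniformly on $I$. Hence
\[
\|\delta^{(\nu)}\|_2=O_p\{(nh^{2\nu+1})^{-1/2}+h^{2m+2-\nu}\}.
\]
By D3 and the inequality $\|\xi\|_\infty^2\le|I|^{-1}\|\xi\|_2^2+2\|\xi\|_2\|\xi'\|_2$,
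\begin{equation}\label{rates}
\begin{gathered}
\max_{\nu\le m}\|\delta^{(\nu)}\|_2=o_p(n^{-1/4}),\qquad \|\delta\|_\infty=o_p(n^{-1/4}),\\
\max_{\nu\le2m}\|\delta^{(\nu)}\|_\infty=o_p(1).
\end{gathered}
\end{equation}
With probability tending to one, the estimated curve therefore lies in a tube around the true one on which $\Psi$ has bounded second derivatives. Taylor's theorem and integration by parts show that the difference of the two integrals is
\[
\sum_{\nu=0}^m\int\Psi_\nu^T\delta^{(\nu)}+o_p(n^{-1/2})=\int\alpha^T\delta+o_p(n^{-1/2}).
\]
Now $\int\alpha^T\wh\eta=n^{-1}\sum_i\alpha_h(\tT_i)^TV_i$, where $\alpha_h(t)=\int\alpha(t+hu)\mathcal K(u)\,du$. The function $\alpha$ is continuous with compact support, so $\alpha_h\to\alpha$ uniformly. Replacing $\alpha_h$ by $\alpha$ in the centred average thus makes an error of variance $o(1/n)$. The bias is $\int\alpha^T(E\wh\eta-\eta)=O(h^{2m+2})=o(n^{-1/2})$. This proves the expansion. Finally, $\alpha(t)$ is a smooth function of $(t,\eta^{[2m]}(t))$, so \eqref{rates} gives the uniform consistency of $\wh\alpha$. \qed

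\medskip\noindent{\bf Proof of Lemma \ref{lem:all}:}
Given $X=x$, the vector $Y=(l_1(T),l_2(C))^T$ is normal with mean $\mu=-(x^T\beta_1,x^T\beta_2)^T$ and covariance $\Sigma$, the correlation matrix of $(e_1,e_2)$. Complete $\mu$ to linear coordinates $(\mu,x_\perp)$ on $\R^p$, and write
\[
\psi_0+\psi_1^Tx=q_0(Y)+q(Y)^T\mu+q_\perp(Y)^Tx_\perp,\qquad q=(q_1,q_2)^T .
\]
By assumption, the products of $q_0,q,q_\perp$ with $\phi_\rho$ have Laplace transforms that are finite everywhere. The expectation in (i) is therefore analytic in $x$, and (i) is equivalent to (ii).

By uniqueness of Laplace transforms, (ii) holds if and only if $q_\perp=0$ almost everywhere and, with $\xi=\Sigma^{-1}\mu$,
\[
\int\{q_0(y)+\xi^T\Sigma q(y)\}\phi_\rho(y)e^{\xi^Ty}\,dy=0\quad\text{for all }\xi\in\R^2 .
\]
The left side is entire in $\xi$, so we may equivalently take $\xi$ purely imaginary. By Fourier inversion the condition becomes $q_0\phi_\rho=\operatorname{div}(\Sigma q\,\phi_\rho)$ in the sense of distributions. Since $\nabla\phi_\rho=-\Sigma^{-1}y\,\phi_\rho$, this is the same as
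\begin{equation}\label{div}
q_0+q^Ty=\operatorname{div}(\Sigma q).
\end{equation}

The curve $t\mapsto(l_1(t),l_2(t))$ divides the plane into two open regions $\mathcal O_1$ and $\mathcal O_2$, with $\Delta=j$ on $\mathcal O_j$. On $\mathcal O_j$ the functions $q_0$ and $q$ depend only on $y_j$. There \eqref{div} reads
\[
q_0+q_jy_j+q_ky_k=\partial_j(q_j+\rho q_k).
\]
Differentiating in $y_k$ gives $q_k=0$. Then $\partial_jq_j=q_0+q_jy_j$ is locally integrable, so $q_j$ has a locally absolutely continuous version. Put $B_j(t)=-q_j(l_j(t))$. Then $q_0=B_jl_j-B_j'/l_j'$ and $q^T\mu=B_jx^T\beta_j$, which is \eqref{form}. Conversely, \eqref{form} implies $q_\perp=0$ and \eqref{div} on each $\mathcal O_j$.

Given \eqref{form}, the divergence theorem shows that \eqref{div} holds on the whole plane exactly when the normal component of $\Sigma q$ is continuous across the curve. A normal vector is $(l_2',-l_1')$. On $\mathcal O_1$ we have $\Sigma q=-B_1(1,\rho)^T$, whose product with this vector is $-a_2B_1$. On $\mathcal O_2$ we have $\Sigma q=-B_2(\rho,1)^T$, whose product is $a_1B_2$. The two agree if and only if $a_2B_1+a_1B_2=0$. \qed

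\medskip\noindent{\bf Proof of Theorems \ref{th:common} and \ref{th:general}:}
We first check that the formulas of Section 2 are nonsingular at the true law. By the rank conditions, the least squares solutions of \eqref{regC} and \eqref{regS} are $C^\infty$ functions of $(\eta,\eta')$ near the true values, and at those values they equal the true coefficients. We have $\theta\ne0$ by assumption in Theorem \ref{th:general}. In Theorem \ref{th:common}, $\theta=0$ would make $g_1$ and $g_2$ proportional, contrary to the rank condition. So $|b|$ is bounded away from zero on $I$, and the expression in braces in \eqref{beta} is positive.

Under the conditions of Theorem \ref{th:general}(ii), the function $l_1'(l_1'^2-l_2'^2)/a_1$ has no zero on $I$. The denominator of \eqref{rhoS} is then nonzero. The factors $|\beta_j|$ can be taken outside its integrals.

For \eqref{rhoC}, both $U$ and $U^*$ are smooth functions of $\eta^{[2]}$. Let $\kappa=l_2-l_1$ and
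\[
\Pi(y)=E\phi_\rho(y+X^T\beta_1,\ y+\kappa+X^T\beta_2).
\]
The first component of $U(t)$ is $-(1-\rho)l'(t)^3\,\Pi'(l_1(t))$. The function $\Pi$ is analytic and positive and tends to zero at infinity, so $\Pi'$ has isolated zeros. Hence $\int\pi|U|^2>0$.

Each of the stated estimators of $\beta_1,\beta_2,\rho$ is thus a smooth function of finitely many integrals covered by Lemma \ref{lem:plug}. At the true integrals this function equals the parameter. The central limit theorem and the delta method give joint asymptotic normality. The covariance estimator is consistent because $\wh D$ is consistent, $\wh\alpha$ is uniformly consistent and $E|V|^2<\infty$.

We now consider \eqref{lhat}. The functions $V1(\tT\le t)$ form, coordinatewise, a Vapnik--Chervonenkis class with a square integrable envelope. So $F_n(t)=n^{-1}\sum_iV_i1(\tT_i\le t)$ is within $O_p(n^{-1/2})$ of its mean uniformly in $t$ (van der Vaart, 1998, Chapter 19). Moreover,
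\[
\int_s^t\wh\eta=\int\mathcal K(u)\{F_n(t-hu)-F_n(s-hu)\}\,du,
\]
and the bias of this integral is $O(h^{2m+2})$ on $I$. An integration by parts now gives
\begin{equation}\label{prim}
\sup_{s,t\in I}\Big|\int_s^t\alpha^T\delta\Big|=O_p(n^{-1/2})\quad\text{for every fixed }\alpha\in C^1(I).
\end{equation}

Say that an estimator of a function is of \emph{type 1} if its error is $\alpha_0^T\delta+\alpha_1^T\delta'+R_n$, with fixed $\alpha_0,\alpha_1\in C^2(I)$ and $\|R_n\|_1=O_p(n^{-1/2})$. Say that it is of \emph{type 0} if this holds with $\alpha_1=0$ and $\|R_n\|_\infty=O_p(n^{-1/2})$. By \eqref{prim} and integration by parts, $\mathcal J$ takes type 1 to type 0. It takes type 0 to an estimator with uniform error $O_p(n^{-1/2})$.

By Lemma \ref{lem:plug}, the scalars $|\wh\theta|$, $\wh\mu$ and $\int\pi\log\wh\ell$ have errors $O_p(n^{-1/2})$. Taylor's theorem and \eqref{rates} show that $\wh\ell$ and $\wh c$ are of type 1 and that $\|\wh\ell-l'\|_2=o_p(n^{-1/4})$. Hence $\widetilde l$ is of type 0. Next, $\widetilde l\,\wh\ell-\wh c$ is a type 1 estimator of $(\log l')'$, because
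\[
\|(\widetilde l-l)(\wh\ell-l')\|_1\le\|\widetilde l-l\|_2\,\|\wh\ell-l'\|_2=o_p(n^{-1/2}).
\]
The exponent in \eqref{lhat} is therefore a type 0 estimator of $\log l'$. Its exponential is a type 0 estimator of $l'$, since $\|\delta\|_\infty^2=o_p(n^{-1/2})$. Applying $\mathcal J$ once more gives $\|\wh l-l\|_\infty=O_p(n^{-1/2})$. \qed

\medskip\noindent{\bf Proof of Theorem \ref{th:zero}:}
We show that the score for $\vartheta$ lies in the closure of the nuisance scores, which is the usual route to a zero information bound (Chamberlain, 1986).

First we choose a path of parameters with $\vartheta$ increased by $s$. In case (a), replace $\rho$ by $\rho+s$. In case (b), write $l_j=\rho l_k+\kappa$, which forces $\rho>0$. If $\vartheta$ is a component of $\beta_j$, add $s$ to it. If $\vartheta=\rho$, replace $\rho$ by $\rho+s$ and $l_j$ by $(\rho+s)l_k+\kappa$.

Define $Y=(l_1(T),l_2(C))^T$ using the transformations of $P_0$. Along each path, $Y$ given $(X,W)$ is normal with mean linear in $X$, and its mean coefficients and covariance are smooth in $s$. Since $E|X|^2<\infty$, the Fisher information is finite and continuous in $s$. The path is therefore differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6). Denote its score at $s=0$ by $S=S(Y,X)$.

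We also perturb the nuisance distributions. Multiply the law of $(X,W)$ by $1+s\zeta_1(X,W)$, where $\zeta_1$ is bounded with mean zero. Put $\Xi=(\tT,\Delta,X,W)$. Multiply the conditional density of $v$ by $1+s\zeta_2(v,\Xi)$, where $\zeta_2$ is bounded and, as a function of $v$, is orthogonal to $1$ and to the components of $v$ for every value of $\Xi$. For small $s$, the resulting law satisfies \eqref{model} and \eqref{error}. The combined path is differentiable in quadratic mean with score $S+\zeta_1+\zeta_2$.

A measurable function $O$ of data that follow such a path also follows a path that is differentiable in quadratic mean. Its score is the conditional expectation of the original score given $O$ (Bickel et al., 1993, Proposition A.5.5). We claim that
\begin{equation}\label{zero}
\inf_{\zeta_1,\zeta_2}\ \|E(S+\zeta_1+\zeta_2\mid O)\|_{L^2(P_0)}=0 .
\end{equation}
By the projection theorem, it suffices to prove $E(\psi S)=0$ for every square integrable $\psi(O)$ that has mean zero and is orthogonal to all $\zeta_1$ and $\zeta_2$.

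Take $\zeta_2$ to be a bounded function of $\Xi$ times a bounded function of $v$ orthogonal to $1$ and $v$. Functions of the latter kind are dense in the orthogonal complement of $1$ and $v$, since that complement has finite codimension. It follows that, for almost every value $(t,j,x,w)$ of $\Xi$, the map $v\mapsto\psi(t,j,x+v,w)$ is almost everywhere affine. As $v$ has a positive density,
\[
\psi=\psi_0(\tT,\Delta,W)+\psi_1(\tT,\Delta,W)^TZ\quad\text{almost surely}.
\]
We have $E\psi^2=E(\psi_0+\psi_1^TX)^2+E\{\psi_1^T\operatorname{Var}(v)\psi_1\}$, and $\operatorname{Var}(v)$ is nonsingular. So $\psi_0$ and $\psi_1$ are square integrable given $(X,W)=(x,w)$, for almost every $(x,w)$. Orthogonality to all $\zeta_1$ gives $E(\psi_0+\psi_1^TX\mid X,W)=0$.

Fix $w$ outside a null set. The last equation then holds for a set of $x$ of positive Lebesgue measure. A normal likelihood ratio is square integrable whenever the two covariance matrices are close, whatever the means. By the Cauchy--Schwarz inequality, $\psi_0(\cdot,w)$ and $\psi_1(\cdot,w)$ are therefore integrable given $X=x$ for every $x$, both at $P_0$ and along the parameter path for small $s$. Lemma \ref{lem:all} shows that they have the form \eqref{form}, with $a_2B_1+a_1B_2=0$.

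In case (a), $a_1=a_2>0$ along the whole path, so the constraint is $B_1+B_2=0$ for every $s$. The right side of \eqref{form} does not involve $\rho$. In case (b), $a_j=0$ and $a_k>0$ along the whole path, so the constraint is $B_j=0$ for every $s$. The right side of \eqref{form} then involves none of $\beta_j$, $l_j$ and $\rho$. In both cases, statement (iii) of Lemma \ref{lem:all} remains true along the path with the same $B_1$ and $B_2$. By that lemma, $\psi_0+\psi_1^Tx$ has conditional mean zero for all small $s$.

For fixed $x$, the normal likelihood ratio is differentiable in $L^2$ at $s=0$, with derivative $S$. Differentiation gives $E\{(\psi_0+\psi_1^TX)S\mid X,W\}=0$. Also $E(\psi_1^Tv\,S)=0$, because $v$ is independent of $(Y,X,W)$ and has mean zero. Thus $E(\psi S)=0$, and \eqref{zero} follows.

Choose $\zeta_1$ and $\zeta_2$ so that the norm in \eqref{zero} is at most $\epsilon/L$. Let $P_n$ be the law on the combined path at $s=L/\sqrt n$. For the laws of $O$, differentiability in quadratic mean gives
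\[
\limsup_{n\to\infty}\ n\int\big(\sqrt{dP_n}-\sqrt{dP_0}\big)^2\le\epsilon^2/4 .
\]
The total variation distance between the two laws of the sample is therefore at most $\epsilon$ for large $n$. The events $\{\sqrt n|\widetilde\vartheta_n-\vartheta(P)|<L/2\}$ for $P=P_0$ and $P=P_n$ are disjoint. Their probabilities under the respective laws thus sum to at most $1+\epsilon$, which proves the theorem. \qed

\end{document}
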